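# Tractable Preference Domains for Anonymous Refugee Housing

Claude

*Autonomous unpublished manuscript*

**Abstract.** In the anonymous refugee housing problem of Knop and Schierreich, refugees are placed on the empty vertices of a graph, and each inhabitant approves certain numbers of refugee neighbors. Parameterized by the number of inhabitants, the problem is fixed-parameter tractable if approval sets consist of few intervals, and W[1]-hard in general. We study how far the positive result extends, always permitting inhabitants to approve a single interval.

We classify all preference domains that are closed under dropping a maximal approved interval, or under filling a maximal disapproved one (a *gap*). Assume a non-uniform, almost-everywhere version of FPT ≠ W[1]. Then such a domain is tractable exactly when, for each fixed number of inhabitants, its $n$-vertex no-instances are refuted by $n^{o(1)}$ gaps. A single algorithm solves all the tractable cases.

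We also find a sharp threshold for the size of a domain. For every $g(d)=d^{o(1)}$, some tractable domain contains a $2^{-d/g(d)}$ fraction of the approval sets of an inhabitant with $d$ neighboring houses, for all large $d$. A fraction $2^{-d^{1-\varepsilon}}$ forces W[1]-hardness under randomized Turing reductions, provided that partial preferences can be completed within the domain in polynomial time.

## 1 Introduction

The United Nations High Commissioner for Refugees counted 123.2 million forcibly displaced people at the end of 2024 [21]. Matching mechanisms help to decide which community should receive whom [1, 7]. Each community must then decide which of its houses to use, and this choice concerns the people who already live there.

Knop and Schierreich [14] modeled the second decision as Anonymous Refugee Housing (ARH). The community is a graph, and every inhabitant lists the numbers of refugees she would accept in her neighborhood. They showed that ARH is W[1]-hard when parameterized by the number $k$ of inhabitants. It becomes fixed-parameter tractable (FPT) if we also parameterize by the number $\delta$ of intervals in an approval set. They proposed further restrictions of the preferences as a direction for research.

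An inhabitant with $d$ neighboring houses has $2^{d+1}$ possible approval sets, and only $d^{O(\delta)}$ of them consist of $\delta$ intervals. We ask which of the remaining sets can be admitted, and how many.

### 1.1 Our Contribution

A *domain* specifies the admissible approval sets and always includes the intervals. We call the maximal approved intervals of a set its *runs* and the maximal disapproved intervals its *gaps*. The domain of [14] has two natural closure properties: an inhabitant stays in it when she drops a run, and also when she fills a gap.

Our main result (Theorem 4.4) classifies every domain that has at least one of these properties. Call a domain *concise* if, for each fixed $k$, every no-instance with $n$ vertices has $n^{o(1)}$ gaps that together exclude all housings. A simple negotiation procedure is FPT on every concise domain. On a closed domain that is not concise, no algorithm is FPT, assuming a non-uniform, almost-everywhere version of FPT ≠ W[1] (Hypothesis 2.4). Table 1 gives the resulting criteria. In the model of communication complexity, the same dichotomy holds unconditionally.

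| Closed under | FPT if | Otherwise | Reference |
|---|---|---|---|
| filling gaps | the domain is concise | not FPT | Thm. 4.4 |
| dropping runs | sets have $d^{o(1)}$ runs | not FPT | Cor. 4.5 |
| supersets | waiting times are $n^{o(1)}$ | not FPT | Thm. 5.2 |
| supersets and windows | chains of vetoes are bounded | W[1]-hard, with advice | Cor. 5.3 |

*Table 1. Overview of the classification. "Not FPT" assumes Hypothesis 2.4. The terms in the last two rows are defined in Section 5.*

The two closure properties behave very differently. Under dropping, counting intervals as in [14] is the exact criterion. For example, ARH is W[1]-hard if inhabitants may approve arbitrary sets of squares. Under filling, much more is tractable. The problem is FPT if inhabitants may veto arbitrary sets of square-free numbers, although it is W[1]-hard if they may veto arbitrary multiples of $10^6$.

Finally, we determine how large a tractable domain can be (Section 6). For every $g(d)=d^{o(1)}$, we construct one with at least $2^{d+1-d/g(d)}$ sets for all large $d$. In contrast, a domain with at least $2^{d+1-d^{1-\varepsilon}}$ sets for all large $d$ is W[1]-hard under randomized Turing reductions. This lower bound needs no closure property, but it assumes that partial preferences can be completed efficiently.

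### 1.2 Related Work

The closest work is [14]. Later papers consider inhabitants who state only an upper bound [20] and stability under swaps [16]. We know of no earlier classification of domains for ARH parameterized by $k$. Restricted domains are a standard tool in computational social choice [8], and the search for large Condorcet domains [9] is a classical analogue of our question about size.

Gaps also govern the complexity of General Factor [5, 17] and of several global constraints [2]. The results there restrict the number or the length of the gaps. Our tractable domains allow linearly many gaps, of unbounded length.

Next, we borrow several techniques. The negotiation procedure adapts the Minesweeper join algorithm of Ngo, Nguyen, Ré, and Rudra [19], which also discovers gaps one probe at a time. Its analysis uses the progress argument of Clarkson [4]. Encoding the vertices and edges of a clique by numbers of neighbors follows [13, 14]. The new difficulty is that we cannot choose these numbers, because the domain dictates them. Lemma 4.1 overcomes this, and its last step resembles dependent random choice [10].

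Finally, the running-time lower bounds in [14] assume the Exponential-Time Hypothesis, for which refutations were announced in 2026; see [18]. We do not use that hypothesis.

## 2 Preliminaries

For integers $a,b$, we write $[a,b]$ for the set of integers from $a$ to $b$, and $[b]=[1,b]$. The empty set counts as an interval.

### 2.1 Refugee Housing

An instance of ARH has a graph with $n$ vertices, called the *topology*, and a set $I$ of $k$ *inhabitants* on distinct vertices. The other vertices are *houses*. We are also given a number $r$ of refugees, at most the number of houses. Inhabitant $h$ is adjacent to a set $U_h$ of $d_h$ houses and has an *approval set* $A_h\subseteq[0,d_h]$. She *vetoes* the other numbers in $[0,d_h]$. Only edges between an inhabitant and a house matter.

A *housing* is a set $\pi$ of $r$ houses. The *load* of $h$ is $y_h=|\pi\cap U_h|$. The housing is *respecting* if $y_h\in A_h$ for every $h$, and ARH asks whether such a housing exists. Unlike [14], we allow $A_h=\emptyset$ and $r=0$; both cases are trivial to decide.

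A *twin* of $h$ is a new inhabitant adjacent to exactly $U_h$. The *star* $\mathsf S(A,d)$ has one inhabitant who approves $A$ and is adjacent to $d$ houses, together with $d$ isolated houses and $d$ refugees. Its housings realize every load in $[0,d]$.

### 2.2 Preference Domains

A *run* of $A\subseteq[0,d]$ is a maximal non-empty interval in $A$. A *gap* is a maximal non-empty interval in $[0,d]\setminus A$.

**Definition 2.1.** A *domain* is a sequence $\mathcal D=(\mathcal D_d)_{d\ge0}$, where $\mathcal D_d\subseteq2^{[0,d]}$ contains all intervals in $[0,d]$. An instance is *over* $\mathcal D$ if $A_h\in\mathcal D_{d_h}$ for all $h$, and ARH($\mathcal D$) is the restriction of ARH to such instances.

The domain is *closed under dropping* if removing a run from a member of $\mathcal D_d$ gives a member of $\mathcal D_d$. It is *closed under filling* if the same holds for adding a gap. It is *closed* if it has at least one of these properties.

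For any sequence $\mathcal F$ of families $\mathcal F_d\subseteq 2^{[0,d]}$, we write $\mathcal F^+$ for the domain obtained by adding all intervals.

**Definition 2.2.** A pair $(h,J)$, where $J$ is a gap of $A_h$, *excludes* the housings with $y_h\in J$. An *obstruction* is a set of pairs that excludes every housing. Let $\operatorname{ob}_{\mathcal D}(k,n)$ be the least positive integer such that every no-instance over $\mathcal D$ with at most $k$ inhabitants and at most $n$ vertices has an obstruction of at most that size. The domain is *concise* if $\operatorname{ob}_{\mathcal D}(k,n)=n^{o(1)}$ for each fixed $k$.

**Example 2.3.** Take a star whose inhabitant approves the even numbers in $[0,d]$, and add a twin who approves the odd ones. Each load is excluded by exactly one pair, so the only obstruction has size $d+1$. If instead all approval sets have at most $\delta$ runs, then all gaps of a no-instance form an obstruction of size at most $k(\delta+1)$.

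### 2.3 Parameterized Complexity

We follow the terminology of [6], and the parameter is $k$ unless stated otherwise. A problem is FPT if one algorithm solves it in time $f(k)n^{O(1)}$. Since our domains are arbitrary, we do not require $f$ to be computable. Our bounds give a computable $f$ whenever the $o(1)$ terms involved converge at a computable rate.

A reduction from Clique *with advice* additionally receives a string of polynomial length that depends only on the number of vertices. A domain may also be complicated only at a sparse sequence of degrees. To cover such domains, we use the following strengthening of FPT ≠ W[1].

**Hypothesis 2.4.** For every $c$ there is a $q$ such that, for all sufficiently large $N$, no Boolean circuit of size $N^c$ decides whether an $N$-vertex graph has a clique of size $q$.

### 2.4 Linear Constraints

For $S\subseteq I$, let $n_S$ be the number of houses whose adjacent inhabitants are exactly those in $S$. Up to symmetry, housings are the integer solutions of

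$$\sum_S x_S=r,\qquad y_h=\sum_{S\ni h}x_S\quad(h\in I),\qquad 0\le x_S\le n_S\quad(S\subseteq I).\tag{1}$$

This system has $2^k+k$ variables. Suppose that each load is restricted to an interval. By Lenstra's theorem [15], we can then find a feasible housing with the lexicographically smallest load vector, or report that none exists, in time $f(k)n^{O(1)}$ for a computable $f$.

Conversely, inhabitants with interval approvals can enforce linear conditions.

**Lemma 2.5.** Let $\mathcal I_1,\dots,\mathcal I_s$ be instances with at most $n$ vertices each, and let $y_j$ be the load of a distinguished inhabitant $h_j$ of $\mathcal I_j$. Consider $m$ conditions of the form $\sum_jc_jy_j\in J$, where $c_j\in\{-1,0,1\}$ and $J$ is an interval.

In polynomial time, we can extend the disjoint union of the instances by at most $2sn$ houses and by $2s+m$ inhabitants who approve intervals. The old inhabitants keep their neighborhoods and approval sets. Sets $\pi_j$ of houses of $\mathcal I_j$ extend to a housing approved by all new inhabitants if and only if each $\pi_j$ is a housing of $\mathcal I_j$ and the conditions hold.

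*Proof.* Let $r_j$ be the number of refugees of $\mathcal I_j$, and let $d_j=d_{h_j}$. For each $j$, add an inhabitant adjacent to all houses of $\mathcal I_j$ who approves $\{r_j\}$. Add a set $B_j$ of $d_j$ houses, and an inhabitant adjacent to $U_{h_j}\cup B_j$ who approves $\{d_j\}$. This forces $d_j-y_j$ refugees into $B_j$.

For each condition, add an inhabitant adjacent to $U_{h_j}$ when $c_j=1$ and to $B_j$ when $c_j=-1$. Her load is $\sum_jc_jy_j+\sum_{j:c_j=-1}d_j$, and she approves the loads in the corresponding translate of $J$.

Finally, use $\sum_j(r_j+d_j)$ refugees and add $\sum_jd_j$ isolated houses. These houses can accommodate the remaining $\sum_jy_j$ refugees. ∎

## 3 Concise Preferences

The *negotiation procedure* keeps a set $O$ of pairs, initially empty, and repeats the following round.

1. Among the housings not excluded by $O$, propose one with the lexicographically smallest load vector. If there is none, return *no*.
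2. If the proposal is respecting, return it.
3. Otherwise, every dissatisfied inhabitant $h$ adds $(h,J)$ to $O$, where $J$ is the gap containing her load.

The procedure needs no knowledge of the domain.

**Theorem 3.1.** On an instance over $\mathcal D$, the negotiation procedure is correct and ends within $\rho+1$ rounds, where $\rho=k\cdot\operatorname{ob}_{\mathcal D}(2k,n+k)$. It runs in time $f(k)(\rho+1)^{k+1}n^{O(1)}$ for a computable $f$. In particular, ARH($\mathcal D$) is FPT for every concise domain.

*Proof.* A respecting housing is never excluded, so both answers are correct. We exhibit a set $O^*$ of at most $\rho$ pairs that excludes every rejected proposal. A pair that excludes the current proposal is not yet in $O$, and it is added in that round. Hence at most $\rho$ proposals are rejected.

For a no-instance, let $O^*$ be a smallest obstruction.

For a yes-instance, let $y^*=(y_1^*,\dots,y^*_k)$ be the lexicographically smallest respecting load vector. For $i\in[k]$, form $\mathcal I_i$ by adding twins of the first $i$ inhabitants. The twins approve $\{y_1^*\},\dots,\{y^*_{i-1}\}$ and $[0,y_i^*-1]$, respectively. Each $\mathcal I_i$ is a no-instance over $\mathcal D$. Take a smallest obstruction of each, and let $O^*$ consist of those of their pairs that belong to original inhabitants. The load vector of a rejected proposal is lexicographically smaller than $y^*$. The proposal therefore satisfies all twins in some $\mathcal I_i$, so $O^*$ excludes it.

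In every round, the loads that $O$ leaves to an inhabitant form at most $\rho+1$ intervals. We implement Step 1 by solving (1) for each of the at most $(\rho+1)^k$ choices of intervals. If $\mathcal D$ is concise, then for each fixed $k$ we have $(\rho+1)^{k+1}\le n$ for all large $n$. ∎

## 4 Closed Preferences

We now show that no closed domain is tractable unless the negotiation procedure is already FPT on it. The main ingredient says that any polynomially large family of disjoint intervals can represent the edges of a complete graph. The intervals may have any positions and lengths.

**Lemma 4.1.** For every $\varepsilon\in(0,1)$ there is a $\gamma>0$ such that the following holds for all large $n$. Suppose we are given at least $n^\varepsilon$ disjoint non-empty intervals in $[0,n]$. In polynomial time, we can find integers $N\ge n^\gamma$ and $M,w\ge1$, offsets $o_1,\dots,o_N\in[0,n]$, and three of the given intervals $Z_{uv},X_{uv},Y_{uv}$ for each $(u,v)\in[N]^2$, such that:

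1. $|o_u-o_v|>4w$ whenever $u\ne v$.
2. If $z\in Z_{uv}$, $x\in X_{uv}$, and $y\in Y_{uv}$, then $|x-z-o_u|\le w$ and $|y-z-o_v|\le w$.
3. Two numbers in $Z_{uv}\cup X_{uv}\cup Y_{uv}$ differ by at most $M$. Numbers taken from these unions for two different pairs $(u,v)$ differ by more than $M$.

*Proof.* We proceed in three steps, each of which takes polynomial time.

*Step 1: equalizing the lengths.* For some power of two $\ell$, at least $n^{\varepsilon/2}$ of the intervals have at least $\ell$ and fewer than $2\ell$ elements. Keep only these. Give each interval $J$ the label $s=\lfloor\min J/\ell\rfloor\in[0,n]$. The labels are distinct, and $J\subseteq[s\ell,(s+3)\ell-1]$.

*Step 2: choosing a scale.* Set
$$t=\lceil64/\varepsilon\rceil,\qquad\beta=\lceil(n+1)^{1/t}\rceil,\qquad W=\lceil\beta^{\varepsilon/8}\rceil.$$
Write each label with $t$ digits in base $\beta$. Call a prefix of a label *rich* if at least $W$ different digits continue it among the labels. Let $m_j$ be the number of prefixes of length $j$.

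Suppose that there are at most $3\beta^5$ rich prefixes of each length. Then $m_{j+1}\le Wm_j+3\beta^6$, and so
$$m_t\le W^t(1+3t\beta^6)=O(n^{\varepsilon/8+6/t})=O(n^{\varepsilon/4}).$$
This contradicts $m_t\ge n^{\varepsilon/2}$. Hence some length $j<t$ has more than $3\beta^5$ rich prefixes. Read them as integers and keep a most frequent residue class modulo 3. We obtain a set $P$ with $|P|>\beta^5$.

Let $\lambda=\ell\beta^{t-j-1}$. For each $p\in P$ and each digit $c$ that continues $p$, fix an interval $J(p,c)$ whose label begins with $p$ followed by $c$. By Step 1,
$$J(p,c)\subseteq[(p\beta+c)\lambda,\ (p\beta+c+3)\lambda-1].\tag{2}$$

*Step 3: choosing the offsets.* Call a triple of digits, not necessarily distinct, *popular* if at least $\beta^2$ members of $P$ are continued by all three. At most $\beta^3\cdot\beta^2$ members of $P$ are continued by all digits of some unpopular triple. So there is a $p^*\in P$ for which every triple of continuing digits is popular.

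List the digits that continue $p^*$ in increasing order and keep every thirteenth, starting with the first. This gives $c_0<c_1<\dots<c_N$ with consecutive differences at least 13 and $N\ge\lfloor(W-1)/13\rfloor$. Thus $N\ge n^\gamma$ for $\gamma=\varepsilon/(9t)$ and large $n$.

Since $N^2\le\beta^2$, we can greedily choose distinct prefixes $p_{uv}\in P$ such that $c_0$, $c_u$, and $c_v$ all continue $p_{uv}$. Define
$$Z_{uv}=J(p_{uv},c_0),\qquad X_{uv}=J(p_{uv},c_u),\qquad Y_{uv}=J(p_{uv},c_v),$$
$$o_u=(c_u-c_0)\lambda,\qquad w=3\lambda,\qquad M=(\beta+2)\lambda.$$

By (2), we have $o_u\le n$ and Property 2. Property 1 holds because $13\lambda>4w$. All intervals with prefix $p$ lie in $[p\beta\lambda,\,p\beta\lambda+M-1]$. Distinct members of $P$ differ by at least 3, so their ranges are more than $(2\beta-2)\lambda$ apart. This is at least $M$ once $\beta\ge4$, which proves Property 3. ∎

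In our reduction, the intervals will be parts of an approval set that can be turned on independently.

**Definition 4.2.** A *$(k,n)$-switchboard* over $\mathcal D$ consists of a no-instance over $\mathcal D$ with at most $k$ inhabitants and at most $n$ vertices, a distinguished inhabitant $h$, and disjoint non-empty intervals in $[0,d_h]$, called *switches*. We require that adding any non-empty collection of switches to $A_h$ gives a yes-instance over $\mathcal D$.

Suppose that some collection of switches is turned on. In every respecting housing, $y_h$ lies in one of them, since otherwise the housing would solve the no-instance. Moreover, each of them contains $y_h$ for some respecting housing, namely for one that is respecting when that switch alone is on.

**Lemma 4.3.** Fix $k$ and $\varepsilon\in(0,1)$, let $\gamma$ be as in Lemma 4.1, and let $n$ be large. Suppose we are given a $(k,n)$-switchboard over $\mathcal D$ with at least $n^\varepsilon$ switches, a graph $H$ with at most $n^\gamma$ vertices, and $q\ge2$. In time polynomial in $n$ and $q$, we can construct an instance over $\mathcal D$ with $O(kq^2)$ inhabitants that is a yes-instance if and only if $H$ has a clique of size $q$.

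*Proof.* Apply Lemma 4.1 to the switches, and assume that $V(H)\subseteq[N]$. Let $\vec E$ be the set of ordered pairs of adjacent vertices of $H$.

For each $i\in[q]$, take a star $\mathsf S([0,n],n)$ with load $\sigma_i$. For all $i<j$, take three copies of the switchboard with distinguished loads $z_{ij}$, $x_{ij}$, and $y_{ij}$. For every $(u,v)\in\vec E$, turn on $Z_{uv}$ in the first copy, $X_{uv}$ in the second, and $Y_{uv}$ in the third. Use Lemma 2.5 to impose
$$|x_{ij}-z_{ij}|\le M,\qquad|y_{ij}-z_{ij}|\le M,\tag{3}$$
$$|x_{ij}-z_{ij}-\sigma_i|\le w,\qquad|y_{ij}-z_{ij}-\sigma_j|\le w.\tag{4}$$

For correctness, let $u_1,\dots,u_q$ form a clique. Set $\sigma_i=o_{u_i}$. For $i<j$, choose respecting housings of the three copies with loads in $Z_{u_iu_j}$, $X_{u_iu_j}$, and $Y_{u_iu_j}$. Property 3 gives (3), and Property 2 gives (4).

In the other direction, consider a respecting housing and fix $i<j$. Each of the three loads lies in a switch that is on. By (3) and Property 3, these switches belong to the same pair $(u,v)\in\vec E$. By (4) and Property 2, we have $|\sigma_i-o_u|\le2w$ and $|\sigma_j-o_v|\le2w$. By Property 1, each $\sigma_i$ is within $2w$ of only one offset, say $o_{u_i}$. Hence $(u_i,u_j)\in\vec E$ for all $i<j$, and $u_1,\dots,u_q$ form a clique. ∎

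We can now prove the dichotomy.

**Theorem 4.4.** Let $\mathcal D$ be a closed domain.

1. If $\mathcal D$ is concise, then ARH($\mathcal D$) is FPT.
2. If $\mathcal D$ is not concise, then ARH($\mathcal D$) is not FPT unless Hypothesis 2.4 fails.
3. If there are $k$ and $\varepsilon>0$ with $\operatorname{ob}_{\mathcal D}(k,n)\ge n^\varepsilon$ for all large $n$, then ARH($\mathcal D$) is W[1]-hard under reductions with advice.

*Proof.* Part 1 is Theorem 3.1. For the rest, suppose that $\operatorname{ob}_{\mathcal D}(k,n)\ge n^\varepsilon$, where $\varepsilon\in(0,1)$ and $n$ is large. Take a no-instance attaining this value and a smallest obstruction $O$ for it. Some inhabitant $h$ has at least $n^\varepsilon/k$ gaps in $O$.

Suppose that $\mathcal D$ is closed under filling. Fill all gaps of all inhabitants except those in $O$. The result is a no-instance over $\mathcal D$ whose gaps are exactly those in $O$. By minimality, filling any further gaps gives a yes-instance. The remaining gaps of $h$ are therefore the switches of a switchboard.

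Suppose that $\mathcal D$ is closed under dropping. The set $A_h$ has at least $n^\varepsilon/k-1$ runs, and every union of them is in $\mathcal D_{d_h}$. These runs are the switches of a switchboard on $\mathsf S(\emptyset,d_h)$.

In both cases we obtain a $(k,2n)$-switchboard with at least $(2n)^{\varepsilon/2}$ switches. For Part 3, choose $n$ polynomially large in $|V(H)|$, supply the switchboard as advice, and apply Lemma 4.3.

For Part 2, such switchboards exist for fixed $k,\varepsilon$ and infinitely many $n$. Let $\gamma$ be the constant of Lemma 4.1 for $\varepsilon/2$, and let $N=\lfloor(2n)^\gamma\rfloor$. Combine Lemma 4.3 with an FPT algorithm, and hard-wire the switchboard. For each fixed $q$, this gives circuits of size $O(N^c)$ that detect $q$-cliques in $N$-vertex graphs, for infinitely many $N$. The exponent $c$ does not depend on $q$, which contradicts Hypothesis 2.4. ∎

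If the switchboards can be constructed in polynomial time for all large $n$, no advice is needed and we obtain ordinary W[1]-hardness.

Some closure assumption is necessary. The domain of arithmetic progressions is not concise, by Example 2.3. It is nevertheless FPT, since a progression can be expressed in (1) with one more variable.

For domains closed under dropping, the criterion is exactly the number of intervals.

**Corollary 4.5.** A domain closed under dropping is concise if and only if the members of $\mathcal D_d$ have at most $d^{o(1)}$ runs.

Moreover, let $S$ be a set of non-negative integers such that $S\cap[0,d]$ is computable in time $d^{O(1)}$ and has at least $d^\varepsilon$ elements for all large $d$, where $\varepsilon>0$. Then ARH is W[1]-hard even if every inhabitant approves an interval or a subset of $S$.

*Proof.* Few runs imply conciseness by Example 2.3. Conversely, let $A\in\mathcal D_d$ have $m$ runs. Give the odd-numbered runs to the inhabitant of a star and the even-numbered runs to a twin. Loads in different odd-numbered runs can be excluded only by different gaps of the twin. Thus $\operatorname{ob}_{\mathcal D}(2,2d+2)\ge m/2$.

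For the second claim, apply Lemma 4.3 to $\mathsf S(\emptyset,d)$ with the switches $\{s\}$ for $s\in S\cap[0,d]$. ∎

The dichotomy carries over to the vertex cover number, and it has an unconditional counterpart.

**Corollary 4.6.** Theorem 4.4 also holds when the parameter is the vertex cover number of the topology.

*Proof.* Once irrelevant edges are deleted, the inhabitants form a vertex cover, so the lower bounds transfer. For the algorithm, compute a minimum vertex cover $C$ and, as in [14], try every choice of occupied houses in $C$. This determines the loads of the inhabitants outside $C$, whom we check and delete. Two new inhabitants with singleton approvals enforce the choice: one sees the chosen houses, and one sees the other houses of $C$. At most $|C|+2$ inhabitants remain, and Theorem 3.1 applies. ∎

**Corollary 4.7.** Let $\mathcal D$ be closed. Suppose that the topology and $r$ are public, while each inhabitant alone knows her approval set. If $\mathcal D$ is concise, then $n^{o(1)}$ bits of communication suffice for each fixed $k$. Otherwise, for some $k$, some $\varepsilon>0$, and infinitely many $n$, every bounded-error protocol for instances with at most $n$ vertices needs $n^\varepsilon$ bits.

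*Proof.* A round of negotiation uses $O(k\log n)$ bits. For the lower bound, take a switchboard with $m$ switches from the proof of Theorem 4.4, and add a twin of $h$ with the same approval set. Let $h$ and her twin privately turn on collections of switches. A respecting housing exists exactly when the two collections share a switch. Set disjointness requires $\Omega(m)$ bits [12]. ∎

## 5 Tolerant Preferences

Domains closed under filling can be concise even when their members have many gaps. In this section, we give a test for conciseness that does not mention topologies. It is exact for families closed under supersets, that is, when an inhabitant may always withdraw a veto.

**Definition 5.1.** The *waiting time* $\operatorname{wt}_{\mathcal F}(K,n)$ is the least integer $L\ge1$ with the following property. Take at most $K$ sets $A_i\in\mathcal F_{d_i}$ with $d_i\le n$, repetitions allowed. Take integers $a_i,b_i$ with $0<|a_i|\le K$ such that $b_i+ta_i\in[0,d_i]$ for all $t\in[0,L]$. Then some $t\in[0,L]$ satisfies $b_i+ta_i\in A_i$ for all $i$.

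The property holds vacuously for $L=n+1$, so the waiting time is well defined.

We use the following fact about Graver bases [11]. For every integer matrix, there is a finite computable set $\mathcal G$ of integer kernel vectors with this property: every integer kernel vector $v$ is a non-negative integer combination of members of $\mathcal G$ whose non-zero entries have the same signs as the corresponding entries of $v$.

**Theorem 5.2.** For every $k$ there is a computable $K$ such that, for all $\mathcal F$ and $n$,
$$\operatorname{ob}_{\mathcal F^+}(k,n)\le2k+\bigl(K\cdot\operatorname{wt}_{\mathcal F}(K,n)\bigr)^k.\tag{5}$$
If every $\mathcal F_d$ is closed under supersets in $[0,d]$, then for every $K$ there is a $K'$ such that, for all $n\ge1$,
$$\operatorname{ob}_{\mathcal F^+}(K',K'n)\ge\operatorname{wt}_{\mathcal F}(K,n)/2.\tag{6}$$
In that case, $\mathcal F^+$ is closed under filling, and it is concise if and only if $\operatorname{wt}_{\mathcal F}(K,n)=n^{o(1)}$ for each fixed $K$.

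*Proof.* The matrix of the equations in (1) depends only on $k$. Let $\mathcal G$ be its Graver basis, and let $\Gamma$ be the largest absolute value of an entry of a vector in $\mathcal G$. Set
$$K=2k(k+1)\Gamma|\mathcal G|,\qquad L=\operatorname{wt}_{\mathcal F}(K,n).$$

Consider a no-instance over $\mathcal F^+$ with all $d_h\le n$. By adding isolated inhabitants who approve $\{0\}$, we may assume that it has exactly $k$ inhabitants. Let $F$ be the set of inhabitants whose approval sets are not intervals. Let $P$ be the set of integer solutions of (1) with $y_h\in A_h$ for all $h\notin F$. Apart from the equations, $P$ is defined by lower and upper bounds on single coordinates.

*Claim. If $P\ne\emptyset$, then the load of some $h\in F$ takes at most $KL$ values on $P$.*

We have $F\neq\emptyset$, because the instance is a no-instance. Suppose that the claim fails, and fix $p\in P$. For each $h\in F$, some $p^h\in P$ differs from $p$ by at least $KL/2$ in the coordinate $y_h$.

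Decompose $p^h-p$ using $\mathcal G$. Some term $\mu g^h$ contributes at least $KL/(2|\mathcal G|)$ in absolute value to this coordinate. So $g^h$ is non-zero in the coordinate $y_h$, and $\mu\ge k(k+1)L$. By the sign condition, $p+\theta g^h$ lies coordinatewise between $p$ and $p^h$ for every real $\theta$ with $0\le\theta\le k(k+1)L$.

Now consider $a=\sum_{h\in F}c_hg^h$. The product of the coordinates $y_h$ of $a$, over all $h\in F$, is a non-zero polynomial of degree at most $k$ in the $c_h$. We can therefore choose $c_h\in[k+1]$ so that none of these coordinates vanishes. Each has absolute value at most $k(k+1)\Gamma\le K$.

For $t\in[0,L]$, the integer point $p+ta$ is the average of the points $p+|F|tc_hg^h$ over $h\in F$. These points satisfy all the equations and bounds, so $p+ta\in P$. By the definition of $L$, one of the points $p+ta$ is approved by everyone in $F$. This gives a respecting housing, a contradiction that proves the claim.

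We next show, by induction on $|F|$, that at most $(KL)^{|F|}$ pairs of inhabitants in $F$ exclude all of $P$. If $P$ is empty, no pairs are needed. Otherwise, take $h$ from the claim and treat each value $c$ of her load. If $c\notin A_h$, use the gap containing $c$. If $c\in A_h$, replace $A_h$ by $\{c\}$ and apply the induction hypothesis to the resulting no-instance. Each value costs at most $(KL)^{|F|-1}$ pairs. Adding the at most two gaps of each inhabitant outside $F$ gives an obstruction and proves (5).

For (6), let $K$ be arbitrary and let $L=\operatorname{wt}_{\mathcal F}(K,n)-1$. We may assume $L\ge1$. Take sets $A_i$ and progressions $b_i+ta_i$ that violate the property in Definition 5.1 for $L$. Enlarge $A_i$ to a set $A_i'$ by keeping only its vetoes on terms with even $t\in[0,L]$. Every gap of $A_i'$ is a singleton.

Take the stars $\mathsf S(A'_i,d_i)$, with loads $y_i$, and $2K$ stars $\mathsf S([0,L'],L')$, where $L'=\lfloor L/2\rfloor$. Using Lemma 2.5, require the latter stars to have a common load $\tau$, and require $y_i=b_i+2a_i\tau$. The coefficient $2a_i$ is realized by $2|a_i|$ copies of $\tau$. This is a no-instance with $O(K)$ inhabitants and $O(Kn)$ vertices.

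For each $\tau\in[0,L']$, fix a housing with this value that is excluded only by gaps of the sets $A'_i$. Each such gap excludes at most one of these housings. Thus every obstruction has at least $L'+1\ge(L+1)/2$ pairs.

The last statement follows from (5) and (6). ∎

The criterion becomes simpler if the restriction does not depend on the position of the vetoes. An *$s$-chain* is an increasing sequence of vetoed numbers with consecutive differences at most $s$. We say that $\mathcal F$ is *closed under windows* if $A\in\mathcal F_d$ and $[c,c+d']\subseteq[0,d]$ imply $(A-c)\cap[0,d']\in\mathcal F_{d'}$. The first half of the next proof is the argument behind Brown's lemma [3].

**Corollary 5.3.** Suppose that, for every $s$, the $s$-chains in members of $\mathcal F$ have bounded length, independently of $d$. Then ARH($\mathcal F^+$) is FPT. If this condition fails and $\mathcal F$ is closed under supersets and windows, then ARH($\mathcal F^+$) is W[1]-hard under reductions with advice.

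*Proof.* Let $c(s)$ bound the length of $s$-chains. Then any $s(c(s)+1)$ consecutive numbers in $[0,d]$ include $s$ consecutive approved numbers. Apply this with $s=K(L+1)$. It follows that every long enough progression with step at most $K$ has $L+1$ consecutive approved terms, where "long enough" depends only on $K$ and $L$.

We apply this to at most $K$ progressions in turn, each time shrinking the range of $t$. This bounds $\operatorname{wt}_{\mathcal F}(K,n)$ by a function of $K$ alone. By (5), $\mathcal F^+$ is concise.

Conversely, suppose that $s$-chains are unbounded for some $s$. Taking windows gives, for every $n$, a set in $\mathcal F_n$ without $s$ consecutive approved numbers. The progressions $i+t$ for $i\in[0,s-1]$ show that $\operatorname{wt}_{\mathcal F}(s,n)>n-s$. Now apply (6) and Theorem 4.4(3). ∎

**Example 5.4.** Let each inhabitant either approve an interval or veto an arbitrary set of square-free numbers. By the Chinese remainder theorem, blocks of $s$ consecutive numbers that are not square-free recur periodically. No $s$-chain crosses such a block, so the problem is FPT.

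Now let inhabitants veto arbitrary multiples of $10^6$ instead. Take a star whose inhabitant vetoes all of them, and use Lemma 2.5 to make her load the sum of $10^6$ equal loads of unrestricted stars. This is a switchboard whose switches are the vetoed numbers, so the problem is W[1]-hard by Lemma 4.3.

## 6 Large Domains

We turn to the number of approval sets that a tractable domain can contain. Call $\mathcal D$ *completable* if the following task can be solved in time $d^{O(1)}$: given $d$, an interval $J\subseteq[0,d]$, and a set $B\subseteq J$, find an $A\in\mathcal D_d$ with $A\cap J=B$, or report that there is none.

**Theorem 6.1.** For every positive integer function $g(d)=d^{o(1)}$, there is a domain $\mathcal D$ such that ARH($\mathcal D$) is FPT and
$$|\mathcal D_d|\ge2^{\,d+1-d/g(d)}$$
for all large $d$. The domain is closed under filling. It is completable if $g$ is computable in time $d^{O(1)}$.

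*Proof.* By increasing $g$ to at least $\log_2(d+2)$, we may assume that it tends to infinity. Let $P_d$ consist of the $g(d)$ smallest primes above $2g(d)^2$. By Chebyshev's bounds, these primes are at most $d^{o(1)}$. Let $W_d$ be the set of numbers in $[0,d]$ divisible by a prime in $P_d$. For large $d$,
$$|W_d|\le1+\frac{d}{2g(d)}\le\frac d{g(d)}.$$
Let $\mathcal F_d$ consist of all supersets of $W_d$, and let $\mathcal D=\mathcal F^+$. The size bound and closure under filling follow.

To complete a pattern $B\subseteq J$, return $B\cup W_d$ if $W_d\cap J\subseteq B$, and return $B$ if it is an interval. In all other cases there is no completion.

It remains to bound the waiting time. Fix $K$, and choose $d_0$ with $g(d)\ge K$ for all $d\ge d_0$. Let $p^*=n^{o(1)}$ be the largest prime in any $P_d$ with $d\le n$, and set $L=\max\{d_0,(p^*)^K\}$.

Consider progressions as in Definition 5.1. Each has $L+1$ distinct terms, so $d_i\ge d_0$. We can therefore choose distinct primes $p_i\in P_{d_i}$, all larger than $K$. Since $a_i$ is invertible modulo $p_i$, the Chinese remainder theorem gives a $t\in[0,L]$ with
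$$b_i+ta_i\equiv0\pmod{p_i}\quad\text{for all }i.$$
All these numbers are approved. Hence $\operatorname{wt}_{\mathcal F}(K,n)=n^{o(1)}$, and Theorems 5.2 and 3.1 apply. ∎

We complement this construction by showing that, for completable domains, $g$ cannot be replaced by any positive power of $d$.

**Theorem 6.2.** Let $\mathcal D$ be a completable domain with $|\mathcal D_d|\ge2^{\,d+1-d^{1-\varepsilon}}$ for some $\varepsilon\in(0,1)$ and all large $d$. Then ARH($\mathcal D$) is W[1]-hard under zero-error randomized Turing reductions.

*Proof.* We reduce from unrestricted ARH, which is W[1]-hard [14]. Given an instance with $n$ vertices, let $m$ be the maximum of $n$ and a sufficiently large constant, and let $d=\lceil(12m)^{1/\varepsilon}\rceil$. Divide $[0,d]$ into $s=\lfloor(d+1)/m\rfloor\ge d/(2m)$ windows of length $m$ and a remainder.

Say that $B\subseteq[0,m-1]$ *occurs* in the window starting at $c$ if some $A\in\mathcal D_d$ satisfies $A\cap[c,c+m-1]=B+c$. In some window, more than $7/8$ of all sets $B$ occur. Indeed, otherwise
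$$|\mathcal D_d|\le(7/8)^s2^{d+1}<2^{\,d+1-s/6}\le2^{\,d+1-d^{1-\varepsilon}}.$$

For an inhabitant $h$, choose $C\subseteq[0,m-1]$ uniformly at random and let $C'=C\mathbin\triangle A_h$. Taking complements in $[0,m-1]$, we have
$$A_h=(C\cap\overline{C'})\cup(\overline C\cap C').\tag{7}$$
Each of $C,\overline C,C',\overline{C'}$ is uniformly distributed. With probability at least $1/2$, all four therefore occur in the window found above. We test all windows with the completion algorithm and resample until we succeed. In expected polynomial time, we obtain a window starting at some $c_h$ and completions of all four sets in it.

Add $d$ refugees and two pools of $d$ houses each. One new inhabitant sees exactly the first pool and approves $\{d\}$. Another sees exactly the second pool and approves $\{0\}$.

Replace each original inhabitant $h$ by two inhabitants. Both are adjacent to $U_h$, to $c_h$ houses of the first pool, and to $d-d_h-c_h$ houses of the second. They have exactly $d$ neighboring houses. Their load is $c_h+y_h$, which lies in the chosen window. Give them the completions of the two sets in one of the intersections in (7).

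There are $2^k$ ways to choose the intersections. Each gives an instance over $\mathcal D$ with $2k+2$ inhabitants and polynomially many vertices. By (7), the original instance is a yes-instance if and only if one of these is. ∎

## 7 Conclusions

We determined how far the tractability of few intervals extends in anonymous refugee housing. Under Hypothesis 2.4, it is already the limit for domains closed under dropping. For domains closed under filling, the limit is conciseness, and this admits domains containing $2^{(1-o(1))d}$ approval sets. In both cases, one negotiation procedure covers everything that is tractable.

Domains with neither closure property remain unclassified. Arithmetic progressions show that a classification would need certificates other than gaps. It is also open whether Theorem 6.2 can be derandomized, and what remains of our lower bounds when intervals are not admissible. Finally, it would be interesting to find analogous criteria for the hedonic and diversity preferences of [14].
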